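# BIAS WITHOUT A PENALTY: SPARSITY CONTROL TURNS MIRROR DESCENT INTO THE LASSO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linearized Bregman iterations produce sparse weights without adding a penalty to the loss, and their threshold λ can be adapted online so that about $k$ weights stay active. We ask which problem the iterations solve under this feedback, in particular when no $k$-sparse point is stationary. For losses with a small restricted isometry constant δ, we prove that the answer is the Lasso, *whichever rule adapts λ*. Every run that keeps its number of active weights in a band follows, on time average, the corresponding part of the Lasso path, and the penalty is the growth rate of λ. The position on the path is determined to within about $\delta^2k$ knots, which is optimal up to a logarithm. The result holds for every initialization and allows stochastic gradients. Under incoherence, TopK adaptation converges exactly to the $k$-th knot. Good conditioning alone does not give convergence: on a quadratic with condition number $1+O(k^{-1/4})$, TopK fails to converge from almost every initialization, even with arbitrarily small steps.

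## 1 INTRODUCTION

### 1.1 BACKGROUND

The $\ell_1$ norm can induce sparsity in two ways. The Lasso adds it to the loss, which selects weights and also shrinks them (Tibshirani, 1996). As the penalty decreases, the solution follows a path on which new weights enter at *knots* (Efron et al., 2004). Linearized Bregman iterations (LinBreg), a form of mirror descent (MD), place the norm in the mirror map instead (Yin et al., 2008; Bungert et al., 2022). One attraction of this choice is that it avoids the shrinkage bias (Osher et al., 2016).

### 1.2 MOVING THRESHOLDS IN SPARSE OPTIMIZATION

Anonymous (2027) adapt the threshold of LinBreg to meet a sparsity target, using either an order statistic of the dual variable (TopK) or the sparsity gap (SGap); see also Aloradi et al. (2026). The ST-3 method of Vanderschueren & De Vleeschouwer (2023) uses a closely related update. The convergence theorem of Anonymous (2027) takes a prescribed, convergent threshold sequence and yields a stationary point of the loss. It therefore cannot describe a run that stays $k$-sparse when no $k$-sparse stationary point exists. Feedback and stochastic gradients are both left open there.

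Prescribed growing thresholds are better understood. Regularized dual averaging solves the Lasso with a linearly growing threshold (Xiao, 2010), and Chao & Cheng (2019) study other growth laws. Chen et al. (2023) show that threshold increments act locally as an $\ell_1$ penalty on the nonzero weights. The link between growth rate and penalty is due to these works. They do not determine how a threshold set by feedback grows.

Feedback has been analyzed for other iterations. Maleki (2009) proves sparse recovery under incoherence for iterative thresholding at an order statistic. Mousavi et al. (2013) show that approximate message passing with a fixed number of active weights converges to a Lasso solution, in the large-system limit for Gaussian designs. Neither method accumulates gradients on inactive weights. Mohamed et al. (2024) do accumulate them and prove support recovery, using least-squares refitting in place of soft thresholding. We know of no earlier theorem that locates the iterates of sparsity-controlled MD on the Lasso path.

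### 1.3 CONTRIBUTIONS

We ask whether holding the sparsity fixed is, by itself, enough to decide where MD goes. Our results are the following.

(I) Under restricted isometry it is. Every threshold sequence that keeps the sparsity in a band, even an adversarial one, forces the iterates towards the same part of the Lasso path (Theorem 1).

(II) Under incoherence, TopK converges from every initialization to the unique $k$-th knot (Corollary 1 and Theorem 2). Weight decay on the dual variable replaces the Lasso by the elastic net and gives a linear rate (Proposition 2).

(III) The resolution in (I) is optimal up to a logarithm, and no bound on the condition number that is larger than one and independent of $k$ guarantees convergence (Theorem 3).

## 2 SPARSITY-CONTROLLED MIRROR DESCENT

Let $\mathcal L:\mathbb R^d\to\mathbb R$ be continuously differentiable. We write $|p|_{(j)}$ for the $j$-th *largest* magnitude of $p$, and set

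$$\|p\|_k:=\max_{|J|\le k}|p_J|_2,\qquad \operatorname{soft}_\lambda(p)_i:=\operatorname{sign}(p_i)(|p_i|-\lambda)_+,\qquad \operatorname{top}_j(p):=\operatorname{soft}_{|p|_{(j+1)}}(p).$$

Starting from an arbitrary $p^{(0)}$, adaptive LinBreg reads

$$\theta^{(t)}=\operatorname{soft}_{\lambda^{(t)}}(p^{(t)}),\qquad p^{(t+1)}=p^{(t)}-\tau_t\big(\nabla\mathcal L(\theta^{(t)})+\xi^{(t)}\big).\tag{1}$$

Here $\xi^{(t)}$ is a gradient error, $\tau_t\in(0,1]$, and $\Sigma_T:=\sum_{t<T}\tau_t\to\infty$. Time averages are denoted by $\operatorname{avg}_T f:=\Sigma_T^{-1}\sum_{t<T}\tau_tf^{(t)}$.

Fix $1\le k_0\le k<d$. We call a run *controlled* if

$$|p^{(t)}|_{(k+1)}\le\lambda^{(t)}\le|p^{(t)}|_{(k_0+1)}\qquad\text{for all }t.\tag{2}$$

This holds whenever $k_0<|\theta^{(t)}|_0\le k$. The case $k_0=k$ is TopK with adaptation at every step, $\theta^{(t)}=\operatorname{top}_k(p^{(t)})$. Since $p^{(0)}$ is arbitrary, (2) also covers SGap, less frequent adaptation and the end of a sparsity schedule, on any stretch of iterations during which the sparsity stays in the band.

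### 2.1 POSSIBLE LIMITS

We call $x$ a *Lasso point of level* $\mu\ge0$ if $-\nabla\mathcal L(x)\in\mu\,\partial|\cdot|_1(x)$. For convex losses this means that $x$ minimizes $\mathcal L+\mu|\cdot|_1$. A Lasso point is a *$j$-knot* if

$$|x|_0\le j\qquad\text{and}\qquad|\nabla_i\mathcal L(x)|=\mu\ \text{ for at least }j+1\text{ indices }i.$$

The point of the Lasso path at which a $(j+1)$-th weight is about to enter is a $j$-knot. A $j$-sparse stationary point is a $j$-knot of level zero.

**Proposition 1.** *Consider a controlled run with $\xi=0$. If $\theta^{(t)}\to x$, then $\lambda^{(t)}/\Sigma_t\to\mu:=|\nabla\mathcal L(x)|_\infty$ and $x$ is a Lasso point of level $\mu$. The possible limits of TopK are exactly the $k$-knots.*

A nonzero limit with $\mu>0$ has a nonzero gradient on its own support. It is thus not even a local minimizer of $\mathcal L$ under the constraint $|\theta|_0\le k$. Proposition 1 is elementary because it presupposes convergence. The rest of the paper removes this hypothesis. All proofs are in the appendix.

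### 2.2 CONVERGENCE ANALYSIS

Throughout, let $R(\theta):=\theta-\nabla\mathcal L(\theta)$.

**Assumption 1.** *There is $\delta\in(0,1)$ such that $|(R(\theta)-R(\theta'))_J|_2\le\delta|\theta-\theta'|_2$ whenever $|J|\le4k$ and $\theta,\theta'$ are supported in $J$.*

For $\mathcal L(\theta)=\frac12|A\theta-y|_2^2$, this is the restricted isometry property of order $4k$, and it places no condition on $y$. In general the loss need be neither quadratic nor convex.

**Lemma 1.** *Under Assumption 1, a $j$-knot exists for every $1\le j<\min\{2k,d\}$.*

For $\varepsilon\ge0$ and $x\ne0$ with smallest nonzero magnitude $x_{\min}$, define

$$\Gamma_\varepsilon(x):=\Big(1+\frac14\log\frac{\varepsilon^2+|x|_2^2}{\varepsilon^2+x_{\min}^2}\Big)^{1/2},\qquad\Gamma_\varepsilon(0):=1.$$

For example, $\Gamma_\varepsilon(x)<2$ when $\varepsilon=|x|_2/100$. Gradient errors enter through their moving average, given by $\zeta^{(0)}=0$ and $\zeta^{(t+1)}=(1-\tau_t)\zeta^{(t)}+\tau_t\xi^{(t)}$.

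**Theorem 1.** *Let Assumption 1 hold, let $1\le m\le k_0$ with $k+m\le d$, and let $\varepsilon\ge0$. Let $x$ be a $(k_0+1-m)$-knot of level $\mu$, and let $x'$ be a $(k+m-1)$-knot of level $\mu'$. Suppose that*

$$G\delta\le\tfrac1{10},\qquad\text{where }G:=\Gamma_\varepsilon(x)\sqrt{k/m}.\tag{3}$$

*Then $\mu\ge\mu'$, and every controlled run satisfies, for all $T\ge1$,*

$$\operatorname{avg}_T|\theta-x|_2\le3\sqrt k\,(\mu-\mu')+2\varepsilon+10G\Big(\frac{\|p^{(0)}\|_k+|x|_2}{\Sigma_T}+\operatorname{avg}_T\|\zeta\|_k\Big).\tag{4}$$

*If $\xi=0$, then moreover*

$$\limsup_{T\to\infty}\Big|\frac{\lambda^{(T)}}{\Sigma_T}-\mu\Big|\le\frac32(\mu-\mu')+\frac{\varepsilon}{\sqrt k}.\tag{5}$$

Condition (3) widens the band by $m\approx100\,\Gamma_\varepsilon^2\delta^2k$ knots on each side. The error is governed by the *change* of the penalty across this window. In comparison, a Lasso point with $s$ nonzero entries lies at distance at least $\sqrt s\,\mu/(1+\delta)$ from the minimizer of $\mathcal L$ on its support. When the right-hand side of (4) is small relative to this distance, the iterates inherit the shrinkage bias, and no controller satisfying (2) can avoid it. Note that (4) bounds the average distance of the iterates, which is stronger than bounding the distance of their average.

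**Remark 1.** *Let the steps be deterministic and let the $\xi^{(t)}$ be martingale differences with $\mathbb E|\xi^{(t)}|_2^2\le C_\xi$. Then*

$$\mathbb E|\zeta^{(t+1)}|_2^2\le(1-\tau_t)\,\mathbb E|\zeta^{(t)}|_2^2+\tau_t^2C_\xi.$$

*Hence $\mathbb E\operatorname{avg}_T\|\zeta\|_k$ is at most $\sqrt{\tau C_\xi}$ for a constant step $\tau$, and tends to zero if $\tau_t\to0$.*

### 2.3 TOPK ADAPTATION

In this section gradients are exact. For $k_0=k$ and $m=1$, the window in Theorem 1 shrinks to a single knot.

**Corollary 1.** *Let Assumption 1 hold and let $x$ be a $k$-knot with $10\,\Gamma_0(x)\sqrt k\,\delta\le1$. Then $x$ is the only $k$-knot, and every TopK run satisfies $\sum_t\tau_t|\theta^{(t)}-x|_2<\infty$. In particular, $\theta^{(t)}\to x$ for constant steps.*

A coherence condition removes the dependence on $x$. For least squares with unit columns, $\nu$ below can be taken to be the mutual coherence of $A$, and the conclusion holds for every $y$.

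**Theorem 2.** *Suppose that $|R(\theta)-R(\theta')|_\infty\le\nu|\theta-\theta'|_1$ for all $k$-sparse $\theta,\theta'$, where $4k\nu<1$. Then there is exactly one $k$-knot $x$, and every TopK run satisfies*

$$\sum_{t=0}^\infty\tau_t|\theta^{(t)}-x|_1\le\frac{4k\,(|p^{(0)}|_\infty+|x|_\infty)}{1-4k\nu}.$$

When δ is only a small constant, the window contains many knots. For a typical target, its contribution is nevertheless of second order in δ.

**Corollary 2.** *Let Assumption 1 hold, with $k$ divisible by $8$ and $2k\le d$. Let $\eta>0$ and $\bar\Gamma^2:=1+\frac14\log(1+\eta^{-2})$, and suppose that $800\,\bar\Gamma^2\delta^2\le1$. For each $1\le j<2k$, fix a $j$-knot $x_j$ of level $\mu_j$. Let $\operatorname{err}_j:=\limsup_T\operatorname{avg}_T|\theta-x_j|_2$ for any TopK run with target $j$. Then*

$$\frac2k\sum_{j=k/2+1}^k\operatorname{err}_j\le2000\,\bar\Gamma^2\delta^2\,\sqrt k\,\mu_{k/4}+2\eta\max_j|x_j|_2.$$

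If $A\in\mathbb R^{n\times d}$ has independent $\mathcal N(0,1/n)$ entries, Assumption 1 holds with probability at least $1-\beta$ once $n\ge C\delta^{-2}(k\log(ed/k)+\log(2/\beta))$, where $C$ is absolute (Foucart & Rauhut, 2013, Theorem 9.2). For fixed $\eta$ and $\beta$, Corollary 2 thus applies to all $y$ at once with $n$ of order $k\log(ed/k)$.

### 2.4 WEIGHT DECAY ON THE DUAL VARIABLE

The experiments of Anonymous (2027) apply weight decay to the dual variable. We model this by

$$p^{(t+1)}=(1-\omega\tau_t)\,p^{(t)}-\tau_t\nabla\mathcal L(\theta^{(t)}),\qquad 0<\omega\le\tfrac12.\tag{6}$$

**Proposition 2.** *Let the hypotheses of Theorem 1 hold for the loss $\mathcal L+\frac\omega2|\cdot|_2^2$ and its knots. Then every controlled run of (6) satisfies*

$$|\theta^{(T)}-x|_2\le5G\big(\|p^{(0)}\|_k+|x|_2\big)e^{-\omega\Sigma_T}+\frac{\frac65\sqrt k(\mu-\mu')+\varepsilon}{\omega}.$$

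This bound holds for the last iterate. In the setting of Corollary 1 its second term vanishes, so TopK with constant steps converges linearly to the $k$-th knot of the elastic net.

## 3 SHARPNESS OF THE RESULTS

All losses in this section are strongly convex quadratics with Hessian $H$, gradients are exact, and $\|\cdot\|$ is the operator norm.

**Theorem 3.**

*(i) For $1\le m\le k$, there is a loss on $\mathbb R^{k+m}$ with $\|H-I\|=\sqrt{m/(k+1)}$ whose minimizer has exactly $k+1-m$ nonzero entries, and for which TopK started at $p^{(0)}=0$ gives $\theta^{(t)}=0$ for all $t$.*

*(ii) For $\tau\in(0,1]$ and $k>(2/\tau-1)^2$, there is a loss on $\mathbb R^{k+1}$ with $\|H-I\|=(2/\tau-1)/\sqrt k$ for which TopK with step $\tau$ fails to converge from a nonempty open set of initializations.*

*(iii) For $k\ge65$, there is a loss on $\mathbb R^{k+1}$ with $\|H-I\|\le4k^{-1/4}$ and a unique $k$-knot that has the following property. For all but finitely many constant steps $\tau\in(0,1]$, TopK fails to converge from almost every $p^{(0)}$.*

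In part (i), the minimizer serves as both $x$ and $x'$ in Theorem 1, with $\mu=\mu'=0$. For $\varepsilon=|x|_2/100$, the bound (4) then fails for large $T$, although $G\delta<2$. Thus the constant $1/10$ in (3) cannot be replaced by $2$. Part (ii) shows that the order $k^{-1/2}$ in Corollary 1 is needed for convergence to any point at a fixed step. Part (iii) shows that a unique knot and small steps do not suffice, even as the condition number tends to one.

## 4 CONCLUSIONS

Under restricted isometry, keeping LinBreg at a fixed sparsity brings back the $\ell_1$ penalty that the method was designed to avoid. The sparsity target selects the penalty, and the growth rate of λ reveals it. The adaptation rule matters only within a window of knots. Our analysis does not cover momentum or deep networks, and it does not show that SGap remains in a given band. We also do not know whether the factor $\Gamma_\varepsilon$ can be removed.

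# APPENDIX

## A THEORY AND PROOFS

### A.1 LIMITS AND KNOTS

*Proof of Proposition 1.* Put $h=-\nabla\mathcal L(x)$. Summing (1) gives $p^{(t)}/\Sigma_t\to h$. Since $\lambda^{(t)}\le|p^{(t)}|_\infty\le\lambda^{(t)}+|\theta^{(t)}|_\infty$, we obtain $\lambda^{(t)}/\Sigma_t\to|h|_\infty=\mu$. If $x_i\ne0$, then eventually $p_i^{(t)}=\theta_i^{(t)}+\lambda^{(t)}\operatorname{sign}(x_i)$, so $h_i=\mu\operatorname{sign}(x_i)$. Hence $x$ is a Lasso point.

For TopK, dividing $\lambda^{(t)}=|p^{(t)}|_{(k+1)}$ by $\Sigma_t$ gives $|h|_{(k+1)}=\mu$. As a limit of $k$-sparse vectors, $x$ is $k$-sparse, so it is a $k$-knot.

Conversely, let $x$ be a $k$-knot. The vectors $p^{(t)}=x+\Sigma_th$ satisfy $|p^{(t)}|_{(k+1)}=\Sigma_t\mu$ and $\operatorname{top}_k(p^{(t)})=x$. They form a TopK run with $\theta^{(t)}\equiv x$. □

*Proof of Lemma 1.* The map $\Psi=R\circ\operatorname{top}_j$ is continuous. Since $2j\le4k$,

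$$\|\Psi(w)\|_j\le\|R(0)\|_j+\delta|\operatorname{top}_j(w)|_2\le\|R(0)\|_j+\delta\|w\|_j.$$

Thus $\Psi$ maps a closed $\|\cdot\|_j$-ball into itself and has a fixed point $w$ by Brouwer's theorem. Put $x=\operatorname{top}_j(w)$ and $\mu=|w|_{(j+1)}$. Then $-\nabla\mathcal L(x)=w-x$ is the vector $w$ clipped to $[-\mu,\mu]$, so $x$ is a $j$-knot of level $\mu$. □

For a $j'$-knot $x'$ of level $\mu'$, we can choose a set $E\supset\operatorname{supp}x'$ of $j'+1$ indices on which $|\nabla_i\mathcal L(x')|=\mu'$. There are then signs $\sigma_i\in\{\pm1\}$ with

$$\sigma_iR_i(x')=|x_i'|+\mu'\ge\mu'\qquad(i\in E).\tag{7}$$

We use this to show that knots with well-separated indices are ordered.

**Lemma 2.** *Let Assumption 1 hold with $\delta\sqrt{k/m}\le1/10$ and $1\le m\le k$. Let $x$ be a $j$-knot and $x'$ a $j'$-knot, of levels $\mu$ and $\mu'$, where $j\le k$ and $j+m-1\le j'<2k$. Then $\mu\ge\mu'$ and $|x-x'|_2\le2\sqrt k(\mu-\mu')$.*

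*Proof.* Assumption 1 and the two subgradient inequalities give

$$(1-\delta)|x-x'|_2^2\le\langle\nabla\mathcal L(x)-\nabla\mathcal L(x'),x-x'\rangle\le(\mu-\mu')(|x'|_1-|x|_1).$$

The right-hand side is at most $\sqrt{3k}\,|\mu-\mu'|\,|x-x'|_2$. Since $\delta\le1/10$, it follows that $|x-x'|_2\le2\sqrt k|\mu-\mu'|$.

At least $m$ indices of $E$ lie outside $\operatorname{supp}x$, and there $|R_i(x)|\le\mu$. If $\mu'>\mu$, then (7) yields the contradiction

$$\sqrt m\,(\mu'-\mu)\le\delta|x-x'|_2\le\tfrac15\sqrt m\,(\mu'-\mu).\qquad\square$$

### A.2 A LYAPUNOV FUNCTION THAT DOES NOT INVOLVE λ

The Bregman distance depends on λ, and (2) gives no useful bound on the increments of λ. We instead construct a convex function of $p$ alone. It has three ingredients: $N$ measures the largest dual entries, $Q$ measures how far the entries on the support of $x$ lag behind them, and $M$ bounds the threshold from below.

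Let $x,x',m,\varepsilon$ be as in Theorem 1 and put $S=\operatorname{supp}x$. After changing signs of coordinates, we may assume that $x_i>0$ on $S$. Take $E$ and $\sigma$ from (7), so that $|E|=k+m$. Define

$$N(r):=\max\{\langle w,r\rangle:\ |w|_0\le m,\ |w|_1\le1,\ |w|_2^2\le2/m\},$$

$$M(p):=\min_{J\subset E,\ |J|=m}\ \frac1m\sum_{i\in J}\sigma_ip_i.$$

The function $N$ is a norm with $N(r)\le|r|_\infty$ and $N(r)\le\sqrt{2/m}\,\|r\|_k$. The function $M$ is concave, positively homogeneous, and $m^{-1/2}$-Lipschitz for $\|\cdot\|_k$.

For $B\subset S$ put $F(B):=(\varepsilon^2+|x_B|_2^2)^{1/2}-\varepsilon$, and for $D\in\mathbb R^S$ put

$$Q(D):=\int_0^\infty F\big(\{i\in S:D_i>ux_i\}\big)\,du.$$

This is a rescaled Lovász extension (Lovász, 1983). We include the standard argument for its convexity below. Finally, set

$$U(p):=\sqrt k\,N(p-x)+Q\Big(\big(N(p-x)-(p_i-x_i)\big)_{i\in S}\Big),\qquad V:=U-\sqrt k\,M.$$

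The next three lemmas do not use Assumption 1 or (3).

**Lemma 3.** *Suppose that at least $m$ entries of $r$ have magnitude at least $\lambda\ge0$. If $a$ is $k$-sparse and $0\le a_i\le(|r_i|-\lambda)_+$ for all $i$, then $\sqrt k\,N(r)\ge\sqrt k\,\lambda+|a|_2$.*

*Proof.* Let $J$ index the $m$ largest magnitudes of $r$, and let $z=(|r_i|-\lambda)_{i\in J}\ge0$. Since $m\le k$, we have $|z|_2^2/m\ge|a|_2^2/k$.

Put $v=z/(\sqrt m|z|_2)$, or $v=0$ if $z=0$. Then $|v|_1\le1$. Add the same nonnegative constant to all entries of $v$ to obtain $w$ with $|w|_1=1$. Splitting $w$ into its mean and its centered part gives $|w|_2^2\le1/m+|v|_2^2\le2/m$. Giving $w$ the signs of $r$, we conclude that $N(r)\ge\lambda+\langle w,z\rangle\ge\lambda+|z|_2/\sqrt m$. □

**Lemma 4.** *The function $Q$ is nonnegative, nondecreasing in each entry, convex, positively homogeneous, and $\Gamma_\varepsilon(x)$-Lipschitz for $|\cdot|_2$. If $D\ge0$, $0\le b_i\le x_i$, and $b_i=x_i$ whenever $D_i>0$, then*

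$$Q(D+b)\ge Q(D)+|b|_2-\varepsilon.$$

*Proof.* We may assume $s:=|S|\ge1$. For an ordering $\pi$ of $S$, put

$$X_j=\Big(\varepsilon^2+\sum_{l\le j}x_{\pi(l)}^2\Big)^{1/2},\qquad g^\pi_{\pi(j)}=\frac{X_j-X_{j-1}}{x_{\pi(j)}}\ge0.$$

Concavity of the square root gives $\sum_{i\in B}g_i^\pi x_i\le F(B)$, with equality when $B$ is an initial segment of $\pi$. Integrating over the level sets gives $\langle g^\pi,D_+\rangle\le Q(D)$, with equality when $\pi$ sorts $D_i/x_i$ in decreasing order. Hence $Q(D)=\max_\pi\langle g^\pi,D_+\rangle$, which proves the first four properties.

The inequality $\frac{y-z}{y+z}\le\frac12\log\frac yz$ for $y\ge z>0$ gives the Lipschitz bound, because

$$|g^\pi|_2^2=\sum_{j=1}^s\frac{X_j-X_{j-1}}{X_j+X_{j-1}}\le1+\frac12\log\frac{X_s}{X_1}\le\Gamma_\varepsilon(x)^2.$$

For $u<1$, the level set of $D+b$ is $B_u=\{i:b_i>ux_i\}$. For $u\ge1$, it is the level set of $D$ at $u-1$. Therefore

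$$Q(D+b)-Q(D)=\int_0^1F(B_u)\,du\ge\Big|\int_0^1x_{B_u}\,du\Big|_2-\varepsilon=|b|_2-\varepsilon,$$

where $x_{B_u}$ is extended by zero. □

From now on, let $(p,\lambda)$ satisfy (2) and write

$$\theta=\operatorname{soft}_\lambda(p),\qquad c=p-\theta,\qquad r=p-x,\qquad D_i=\lambda-c_i\quad(i\in S).$$

The vector $c$ is $p$ clipped to $[-\lambda,\lambda]$, so $D\ge0$. We split the error into a part $a$ detected by $N$ and a part $b$ detected by $Q$.

**Lemma 5.**

*(a) At least $m$ entries of $r$ have magnitude at least $\lambda$.*

*(b) We have $M(p)\le M(c)\le\lambda$.*

*(c) We can write $|\theta_i-x_i|=a_i+b_i$ with $a,b\ge0$, where $a$ is $k$-sparse, $a_i\le(|r_i|-\lambda)_+$, and $b$ is supported in $S$. For $i\in S$ we have $(\lambda-r_i)_+\ge D_i+b_i$ and $b_i\le x_i$, with $b_i=x_i$ whenever $D_i>0$.*

*Proof.* **Part (a):** At least $k_0+1$ entries of $p$ have magnitude at least $\lambda$, and $|S|\le k_0+1-m$.

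**Part (b):** At least $m$ indices in $E$ satisfy $|p_i|\le\lambda$. Thus the $m$ smallest of the numbers $\sigma_ip_i$ do not change when each number is replaced by $\min\{\sigma_ip_i,\lambda\}$. The claim follows from $\min\{\sigma_ip_i,\lambda\}\le\sigma_ic_i\le\lambda$.

**Part (c):** Outside $S$, take $a_i=|\theta_i|=(|r_i|-\lambda)_+$. On $S$ there are three cases.

- If $\theta_i\ge x_i$, take $a_i=\theta_i-x_i$ and $b_i=0$. Here $D_i=0$ and $r_i=\lambda+a_i$.
- If $0<\theta_i<x_i$, take $a_i=0$ and $b_i=x_i-\theta_i$. Here $D_i=0$ and $\lambda-r_i=b_i$.
- If $\theta_i\le0$, take $a_i=-\theta_i$ and $b_i=x_i$. Here $\lambda-r_i=D_i+a_i+b_i$. If $a_i>0$, then also $|r_i|=\lambda+a_i+x_i$.

In every case $a_i=0$ when $\theta_i=0$, so $a$ is $k$-sparse. □

A step of unit length leads to $p-\nabla\mathcal L(\theta)=c+R(\theta)$. By convexity, it suffices to study this step. We include a factor $\beta$ to handle weight decay, and write $\Delta=\mu-\mu'$, which is nonnegative by Lemma 2.

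**Lemma 6.** *Under the hypotheses of Theorem 1, $V$ is convex and $5G$-Lipschitz for $\|\cdot\|_k$, and $0\le V(q)\le5G(\|q\|_k+|x|_2)$ for all $q\in\mathbb R^d$. Moreover, $W:=\sqrt k(\lambda-M(c))+Q(D)$ is nonnegative, and for $\beta\in[0,1]$,*

$$V(p)\ge W+|\theta-x|_2-\varepsilon,\qquad V(\beta c+R(\theta))\le\beta W+\tfrac12|\theta-x|_2+\tfrac65\sqrt k\,\Delta.\tag{8}$$

*Proof.* By Lemma 4, $U$ is convex, with Lipschitz constant at most

$$\sqrt{2k/m}+\Gamma_\varepsilon(x)\big(\sqrt{2k/m}+1\big)\le4G.$$

The function $\sqrt kM$ is concave and $G$-Lipschitz. The upper bound on $V$ follows from $U(x)=0=M(0)$. Lemmas 3 and 5 give

$$\sqrt k\,M(p)\le\sqrt k\,\lambda\le U(p).\tag{9}$$

Every $p$ satisfies (2) with $\lambda=|p|_{(k+1)}$, so $V\ge0$ everywhere. Lemma 5(b) also gives $W\ge0$.

Since $N(r)\ge\lambda$ and $Q$ depends only on positive parts, Lemmas 3–5 yield

$$U(p)\ge\sqrt k\,\lambda+|a|_2+Q(D+b)\ge\sqrt k\,\lambda+Q(D)+|\theta-x|_2-\varepsilon.\tag{10}$$

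Together with $M(p)\le M(c)$, this proves the first inequality in (8).

Next, $h=R(x)-x$ satisfies $|h|_\infty\le\mu$, with $h_i=\mu$ on $S$. Hence $N(\beta c+h)\le\beta\lambda+\mu$, and $N(\beta c+h)-(\beta c_i+h_i)\le\beta D_i$ on $S$. It follows that

$$U(\beta c+R(x))\le\beta\big(\sqrt k\,\lambda+Q(D)\big)+\sqrt k\,\mu.$$

By (7), we also have $M(\beta c+R(x'))\ge\beta M(c)+\mu'$.

The vector $\theta$ is $k$-sparse and $x,x'$ are $2k$-sparse. Assumption 1 therefore gives $\|R(\theta)-R(z)\|_k\le\delta|\theta-z|_2$ for $z\in\{x,x'\}$. Using the Lipschitz bounds and (3), we obtain

$$U(\beta c+R(\theta))\le\beta\big(\sqrt k\,\lambda+Q(D)\big)+\sqrt k\,\mu+\tfrac25|\theta-x|_2,\tag{11}$$

$$\sqrt k\,M(\beta c+R(\theta))\ge\beta\sqrt k\,M(c)+\sqrt k\,\mu'-\tfrac1{10}|\theta-x'|_2.\tag{12}$$

Subtract (12) from (11), and use $|\theta-x'|_2\le|\theta-x|_2+2\sqrt k\Delta$ from Lemma 2. □

### A.3 PROOF OF THEOREM 1 AND ITS CONSEQUENCES

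*Proof of Theorem 1.* Put $\hat p^{(t)}=p^{(t)}-\nabla\mathcal L(\theta^{(t)})$. By (8) with $\beta=1$,

$$V(\hat p^{(t)})\le V(p^{(t)})-\tfrac12|\theta^{(t)}-x|_2+\varepsilon+\tfrac65\sqrt k\Delta.$$

In the spirit of perturbed iterate analysis (Mania et al., 2017), consider $q^{(t)}=p^{(t)}+\zeta^{(t)}$. The gradient error cancels from its recursion:

$$q^{(t+1)}=(1-\tau_t)q^{(t)}+\tau_t\hat p^{(t)}.$$

Convexity and the bound $V(p^{(t)})\le V(q^{(t)})+5G\|\zeta^{(t)}\|_k$ give

$$V(q^{(t+1)})\le V(q^{(t)})+\tau_t\Big(-\tfrac12|\theta^{(t)}-x|_2+\varepsilon+\tfrac65\sqrt k\Delta+5G\|\zeta^{(t)}\|_k\Big).$$

Summing over $t<T$ and using the two bounds on $V$ from Lemma 6 proves (4).

Now let $\xi=0$, so that $q=p$. Convexity, (10) and (11) give

$$U(p^{(t+1)})\le U(p^{(t)})+\tau_t(\sqrt k\mu+\varepsilon).$$

By (9), $\limsup_T\lambda^{(T)}/\Sigma_T\le\mu+\varepsilon/\sqrt k$. Similarly, concavity, Lemma 5(b) and (12) give

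$$M(p^{(t+1)})\ge M(p^{(t)})+\tau_t\Big(\mu'-\frac{|\theta^{(t)}-x'|_2}{10\sqrt k}\Big).$$

By (4) and Lemma 2, $\limsup_T\operatorname{avg}_T|\theta-x'|_2\le5\sqrt k\Delta+2\varepsilon$. Hence (9) gives $\liminf_T\lambda^{(T)}/\Sigma_T\ge\mu'-\Delta/2-\varepsilon/\sqrt k$, which proves (5). □

*Proof of Corollary 1.* Apply (4) with $k_0=k$, $m=1$, $\varepsilon=0$ and $x'=x$, and multiply by $\Sigma_T$. By Proposition 1, every $k$-knot is the limit of some run, and so equals $x$. □

*Proof of Corollary 2.* Put $m=\lceil100\,\bar\Gamma^2\delta^2k\rceil\le k/8$ and $\varepsilon=\eta\max_j|x_j|_2$. Then $\Gamma_\varepsilon(x_j)\le\bar\Gamma$ for all $j$.

For $k/2<j\le k$, Lemma 2 gives $\mu_{j+1-m}\ge\mu_j\ge\mu_{j+m-1}$ and bounds $|x_{j+1-m}-x_j|_2$. Theorem 1, with both ends of the band equal to $j$, therefore yields

$$\operatorname{err}_j\le5\sqrt k\,(\mu_{j+1-m}-\mu_{j+m-1})+2\varepsilon.$$

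The sum of these differences over $j$ telescopes and is at most $\sum_{i=k/2+2-m}^{k/2+m-1}\mu_i$. Each of these $2(m-1)$ indices satisfies $i\ge k/4+m-1$, so $\mu_i\le\mu_{k/4}$ by Lemma 2. It remains to use $m-1\le100\,\bar\Gamma^2\delta^2k$. □

*Proof of Proposition 2.* Define $R$ and $V$ from the loss $\mathcal L+\frac\omega2|\cdot|_2^2$. Then (6) reads

$$p^{(t+1)}=(1-\tau_t)p^{(t)}+\tau_t\big((1-\omega)c^{(t)}+R(\theta^{(t)})\big).$$

Put $Y_t=V(p^{(t)})+\varepsilon$ and $C=(\frac65\sqrt k\Delta+\varepsilon)/\omega$. Since $1-\omega\ge1/2$, (8) gives

$$V\big((1-\omega)c^{(t)}+R(\theta^{(t)})\big)\le(1-\omega)Y_t+\tfrac65\sqrt k\Delta.$$

By convexity, $Y_{t+1}-C\le(1-\omega\tau_t)(Y_t-C)$. The claim follows because $Y_0-C\le V(p^{(0)})$ and $|\theta^{(T)}-x|_2\le Y_T$. □

### A.4 PROOF OF THEOREM 2

*Proof.* We have $|R(\operatorname{top}_kw)|_\infty\le|R(0)|_\infty+k\nu|w|_\infty$. As in Lemma 1, Brouwer's theorem gives a $k$-knot $x$, of some level $\mu$. Use the notation of Appendix A.2 with $k_0=k$, $m=1$ and $x'=x$, and define

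$$U_1(p)=k|p-x|_\infty+\sum_{i\in S}\big(|p-x|_\infty-(p_i-x_i)\big),\qquad V_1=U_1-kM.$$

The function $V_1$ is convex and $4k$-Lipschitz for $|\cdot|_\infty$, and $V_1(p)\le4k(|p|_\infty+|x|_\infty)$.

Lemma 5 gives $k|r|_\infty\ge k\lambda+|a|_1$, and $|r|_\infty-r_i\ge(\lambda-r_i)_+\ge D_i+b_i$ on $S$. With $W_1=k(\lambda-M(c))+|D|_1\ge0$, we obtain

$$V_1(p)\ge W_1+|\theta-x|_1\ge0.$$

As in the proof of Lemma 6, $U_1(c+R(x))\le k(\lambda+\mu)+|D|_1$ and $M(c+R(x))\ge M(c)+\mu$. Thus $V_1(c+R(x))\le W_1$, and

$$V_1(c+R(\theta))\le W_1+4k\nu|\theta-x|_1\le V_1(p)-(1-4k\nu)|\theta-x|_1.$$

By convexity, $V_1$ decreases by at least $\tau_t(1-4k\nu)|\theta^{(t)}-x|_1$ in step $t$. Summation gives the bound, and uniqueness follows as in Corollary 1. □

### A.5 PROOF OF THEOREM 3

*Proof.* **Part (i):** We create a tie in the initial gradient, as Mo & Shen (2012) do for orthogonal matching pursuit. Put $s=k+1-m$ and $\delta=\sqrt{m/(k+1)}$. Let $x$ be the indicator vector of $\{1,\dots,s\}$, and let $z$ be $s/(k+1)$ times the indicator vector of $\{1,\dots,k+1\}$. Then

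$$|z-x|_2^2=\frac{sm}{k+1}=\delta^2|x|_2^2.$$

Hence there is a symmetric orthogonal matrix $O$ with $Ox=(z-x)/\delta$. Take $H=I+\delta O$ and $\mathcal L(\theta)=\frac12\langle\theta-x,H(\theta-x)\rangle$. We have $-\nabla\mathcal L(0)=z$, whose $k+1$ largest entries are equal. By induction, $p^{(t)}=\Sigma_tz$ and $\theta^{(t)}=0$.

For the remaining parts, write $\theta=(u,v)\in\mathbb R^k\times\mathbb R$, let $\mathbf 1\in\mathbb R^k$ be the all-ones vector, and put

$$u(p)=(p_i-p_{k+1})_{i\le k},\qquad\Omega=\{p:\ u(p)>0,\ p_{k+1}>0\}.$$

If $p^{(t)}\in\Omega$, then $\theta^{(t)}=(u(p^{(t)}),0)$ and

$$u(p^{(t+1)})=u(p^{(t)})-\tau\big(\nabla_u\mathcal L(\theta^{(t)})-\nabla_v\mathcal L(\theta^{(t)})\,\mathbf 1\big).\tag{13}$$

**Part (ii):** Put $\gamma=2/\tau-1\ge1$ and

$$\mathcal L(u,v)=\tfrac12|u-2\cdot\mathbf 1|_2^2+\tfrac12(v-1)^2-\tfrac\gamma k\,v\,\langle\mathbf 1,u-\mathbf 1\rangle.$$

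Then $\|H-I\|=\gamma/\sqrt k<1$. Let $z=u(p)-\mathbf 1$, and let $\bar z$ be the mean of its entries. On $\Omega$, (13) maps $z$ to $(1-\tau)z-\tau\gamma\bar z\mathbf 1$. This reverses the sign of $\bar z$ and multiplies the centered part of $z$ by $1-\tau$. At the same time, $p_{k+1}$ increases by $\tau(1+\gamma\bar z)$.

The open set $\{p:\ p_{k+1}>0,\ |z|_2<1/\gamma,\ \bar z\ne0\}\subset\Omega$ is therefore invariant. On this set, $\bar z$ alternates forever between two nonzero values.

**Part (iii):** Let $e_1$ be the first basis vector of $\mathbb R^k$, and put

$$\alpha=\sqrt2\,(k-1)^{-1/4}\le\tfrac12,\qquad\eta=\frac1{8\sqrt k},\qquad b=\frac{\mathbf 1-e_1}{\sqrt{k-1}},\qquad K=I+\alpha(e_1b^\top+be_1^\top).$$

Consider the strongly convex loss

$$\mathcal L(u,v)=\tfrac12\big\langle u-\mathbf 1+\alpha ve_1,\ K(u-\mathbf 1+\alpha ve_1)\big\rangle+\tfrac12(v-\eta)^2.$$

Its Hessian has diagonal blocks $K$ and $1+\alpha^2$, and off-diagonal block $\alpha Ke_1$. Thus $\|H-I\|\le\alpha+\alpha\sqrt{1+\alpha^2}\le4k^{-1/4}$.

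*The knot is unique.* At a $k$-knot $\theta=(u,v)$, we have $-\nabla\mathcal L=\mu\sigma$ for some $\sigma\in\{\pm1\}^{k+1}$ with $\sigma_i\theta_i\ge0$. The gradient equation is equivalent to

$$v=\eta-\mu(\sigma_{k+1}-\alpha\sigma_1),\qquad u=\mathbf 1-\alpha ve_1-\mu K^{-1}(\sigma_i)_{i\le k}.$$

If $\sigma_{k+1}=-1$, then $v\ge\eta>0$, which is impossible. Hence $\sigma_{k+1}=1$, $0\le v\le\eta$ and $\mu\le2\eta$. Since $\|K^{-1}\|\le2$, every entry of $u$ is at least $1-\eta/2-4\eta\sqrt k>0$. This forces $v=0$, $\sigma_i=1$ for all $i$, and $\mu=\eta/(1-\alpha)>0$. These values do define a knot, which we denote by $(u^*,0)$.

*The knot is unstable.* Suppose that a run converges. By Proposition 1 and its proof, the limit is $(u^*,0)$ and $p^{(t)}_{k+1}/\Sigma_t\to\mu$. Hence $p^{(t)}\in\Omega$ for large $t$, and (13) becomes

$$u^{(t+1)}-u^*=(I-\tau B)(u^{(t)}-u^*),\qquad B=K-\alpha\mathbf 1(Ke_1)^\top.$$

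The plane spanned by $e_1$ and $b$ is invariant under $B$. On this plane, $B$ has trace

$$2-\alpha\langle Ke_1,\mathbf 1\rangle=2-\alpha-\alpha^2\sqrt{k-1}=-\alpha<0.$$

Thus $B$ has an eigenvalue with negative real part. Let $y\in\mathbb C^k$ be a corresponding left eigenvector. In each step, $y^\top(u^{(t)}-u^*)$ is multiplied by a fixed number of modulus greater than one. Convergence therefore requires that $p^{(t)}$ eventually lie in the proper affine subspace

$$Z=\{p:\ y^\top(u(p)-u^*)=0\}.$$

*Almost no run reaches $Z$.* The map $\operatorname{top}_k$ is linear on each of finitely many cones covering $\mathbb R^{k+1}$. On a cone where its matrix is $P$, the update $\Phi(p)=p-\tau\nabla\mathcal L(\operatorname{top}_kp)$ is affine with linear part $I-\tau HP$. The determinant of this matrix is a polynomial in $\tau$ that equals one at $\tau=0$.

For all but finitely many $\tau$, every piece is therefore invertible, and preimages of null sets under $\Phi$ are null. The initializations from which TopK converges lie in the null set $\bigcup_{t\ge0}\Phi^{-t}(Z)$. □
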